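# Online Clustering with the Best Possible Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online clustering framework of Choromanska and Monteleoni, an expert outputs $k$ centers that are $b$-approximate for $k$-means on the last $W$ points. It is then charged the squared distance from the newest of those points to its closest center. Their analysis bounds the cumulative charge by $bW$ times the optimal $k$-means cost of the stream.

We determine how far this factor can be lowered by any choice of experts and any weighting of them. For $W\ge 8(k+b)$, the optimal factor is $\Theta(1+\min\{k/b,\,W/b^2\})$. For long windows and large $b$ we also find the leading constant: the factor is asymptotic to $1+k/b$, and to $1+k/(2b)$ for a single expert that is $b$-approximate only in expectation. The lower bounds use fixed periodic streams on the line. The experts attaining the sharp constants are not efficient, but when $b$ exceeds an absolute constant, a polynomial-time expert attains the optimal order.

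## 1 Introduction

Online Clustering with Experts (OCE) [5] runs several batch clustering algorithms on a sliding window. Each reports its center closest to the current point $x_t$, and OCE outputs a weighted average of these centers. If the experts are $b$-approximate on windows of length $W$, the cumulative squared error is at most $bW\cdot OPT_T$ plus a regret term. Here $OPT_T$ is the optimal $k$-means cost of the whole stream. Even with an exact solver as the expert, this analysis gives a factor of $W$.

The experts see $x_t$ before they answer, so one might try to avoid all loss by making $x_t$ a center. Lemma 2 of [5] exhibits a round on which the $b$-approximation requirement forbids this. That lemma is what makes the loss meaningful, and it raises a quantitative question. How much loss does the requirement force over a whole stream? The answer limits every algorithm in the framework, however its experts are designed.

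We answer this question as follows.

- **The optimal order.** For $W\ge8(k+b)$, the best attainable factor is $\Theta(1+\min\{k/b,W/b^2\})$. In this range, a constant factor is possible exactly when $b=\Omega(\min\{k,\sqrt W\})$.
- **The leading constant.** As $W\to\infty$, the best factor lies between $1+(k-1)/b$ and $1+(1+O(b^{-1/8}))(k+2)/b$.
- **The value of randomization.** For a single expert whose guarantee holds in expectation, as that of $k$-means++ [1] does, the second term in both bounds is halved.
- **An efficient expert.** When $b$ exceeds an absolute constant, a constant-factor batch algorithm followed by at most one swap attains the optimal order.

The main idea behind the upper bounds is that a window must be very well separated if $x_t$ cannot be swapped into its clustering. On such rounds, the loss can accumulate only to about the cost of one window before a cluster's worth of old data is replaced by new data. This can happen only about $k$ times in $W$ rounds, and it takes $\Omega(b)$ rounds each time.

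### 1.1 Related work

The closest results are Lemmas 2 and 5 of [5], described above. We know of no published improvement of either in this model. When the window contains the entire past, the be-the-leader argument [11] gives factor $1$ for an exact solver. Our lower bounds show what changes when points expire.

Other online formulations constrain the learner differently. Liberty et al. [13] assign points irrevocably, using more than $k$ centers. In [3, 6, 10], centers are chosen before the data arrive, and Hebbar et al. [10] obtain the deterministic ratio $\Theta(k)$ for $k$-median in such a model. Those lower bounds do not apply to an expert that sees $x_t$. Work on sliding-window clustering [4, 16] studies the memory needed to approximate each window. Online sensitivities [7] bound the newest point's share of the cost under every set of centers, with logarithmic factors in the stream length and aspect ratio. They do not use the freedom to choose among approximate solutions.

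Our proofs borrow several ideas. Rigidity (Definition 4) is related to the separation condition of Ostrovsky et al. [14]. Matching the well-separated centers of two solutions is a tool from consistent clustering [8]. The lower bound combines the forced outlier of [5, Lemma 2] with the cyclic sequences used against LRU paging [15]. The case of bounded $b$ uses Hardy's inequality [9] and nested nets, as in [2].

## 2 Preliminaries

Let $x_1,x_2,\ldots\in\mathbb R^d$ be a stream, let $k,W\ge1$ be integers, and let $b\ge1$. The window at time $t$ is the index set $W_t=\{\max(1,t-W+1),\ldots,t\}$. Write $d(x,C)=\min_{c\in C}\|x-c\|$.

**Definition 1.** The cost of $C$ on the window is $\Phi_t(C)=\sum_{i\in W_t}d(x_i,C)^2$. Its minimum over sets of at most $k$ centers is $OPT_{W_t}$. The corresponding minimum for $x_1,\ldots,x_T$ is $OPT_T$.

**Definition 2.** A *$b$-approximate expert* outputs at each time $t$ a set $C$ of at most $k$ centers with $\Phi_t(C)\le b\cdot OPT_{W_t}$. Its loss is $d(x_t,C)^2$. A randomized expert is *$b$-approximate in expectation* if it outputs at most $k$ centers and $\mathbb E\,\Phi_t(C)\le b\cdot OPT_{W_t}$.

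The limit of $k$ centers is essential, since one spare center could be placed at $x_t$. The losses in [5] are ours divided by $4R^2$, where $R$ bounds the norms of points and centers.

**Definition 3.** A *scheme* has any finite number of $b$-approximate experts. At time $t$, each reports its center closest to $x_t$. The scheme outputs an arbitrary convex combination $\mathrm{clust}(t)$ of the reports and loses $\|x_t-\mathrm{clust}(t)\|^2$.

The *optimal factor* $\beta(k,b,W)$ is the infimum of those $\rho\ge0$ for which some scheme has cumulative loss at most $\rho\cdot OPT_T+o(T)$ on every bounded stream, in every dimension. We define $\beta^{\rm rand}(k,b,W)$ in the same way, using the expected loss of a single expert that is $b$-approximate in expectation.

Static-Expert, Fixed-Share and Learn-$\alpha$, run on $b$-approximate experts, are schemes. Definition 3 also allows the weights to depend on $x_t$. Throughout, $\kappa_0,\kappa_1,\ldots$ are positive absolute constants.

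## 3 Algorithms

Each of our experts uses only the current window.

**Closest.** Among sets of at most $k$ centers with $\Phi_t(C)\le b\cdot OPT_{W_t}$, output one that minimizes $d(x_t,C)$.

**Closest-Mix.** Among distributions over sets of at most $k$ centers with $\mathbb E\,\Phi_t(C)\le b\cdot OPT_{W_t}$, sample from one that minimizes $\mathbb E\,d(x_t,C)^2$.

Projecting centers onto the convex hull of the window increases neither cost nor loss. We therefore take the centers in that hull, and both minima exist by compactness.

**Swap.** Run a $b_0$-approximate batch algorithm on the window to obtain $C_t$, and put $B=b/b_0\ge1$.

1. If $|C_t|<k$, output $C_t\cup\{x_t\}$.
2. Otherwise, if some set $(C_t\setminus\{c\})\cup\{x_t\}$ with $c\in C_t$ has cost at most $B\,\Phi_t(C_t)$, output it.
3. Otherwise, output $C_t$.

Swap is $b$-approximate. It needs $O(kWd)$ operations per round beyond the batch algorithm.

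## 4 Performance Guarantees: Lower Bounds

All proofs are in Appendix B.

**Theorem 1.** *Let $k\ge1$ and $b\ge1$.*

*(a) If $W\ge8(k+b)$, then both $\beta(k,b,W)$ and $\beta^{\rm rand}(k,b,W)$ are at least*
$$\kappa_0\left(1+\min\left\{\frac kb,\frac W{b^2}\right\}\right).$$

*(b) For long windows,*
$$\liminf_{W\to\infty}\beta(k,b,W)\ge1+\frac{k-1}{b},\qquad \liminf_{W\to\infty}\beta^{\rm rand}(k,b,W)\ge1+\frac{k-1}{2b}.$$

*These bounds hold on periodic streams in $\mathbb R$, even if the whole stream is known in advance.*

Some restriction on $W$ is necessary. The next statement gives the exact range in which the obstruction of [5, Lemma 2] exists.

**Proposition 1.** *For $W>k$, we have $\beta(k,b,W)=0$ if and only if $b\ge W-k+1$.*

## 5 Performance Guarantees: Approximation Bounds

The next three theorems hold for all $k$, $W$ and $T$, on every stream, with no additive term.

**Theorem 2.** *For every $b\ge1$, the cumulative loss of Closest is at most*
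$$\left(1+\kappa_1\min\left\{\frac kb,\frac W{b^2}\right\}\right)OPT_T .$$
*The same bound holds for the expected loss of Closest-Mix.*

**Theorem 3.** *For every $b\ge1$, the cumulative loss of Closest and the expected cumulative loss of Closest-Mix are at most, respectively,*
$$\left(1+(1+\kappa_2b^{-1/8})\frac{k+2}{b}\right)OPT_T\quad\text{and}\quad\left(1+(1+\kappa_2b^{-1/8})\frac{k+2}{2b}\right)OPT_T .$$

**Theorem 4.** *If $B=b/b_0\ge2^{19}$, the cumulative loss of Swap is at most*
$$\left(4+\kappa_3\min\left\{\frac kB,\frac W{B^2}\right\}\right)OPT_T .$$

With a constant-factor batch algorithm, such as local search [12], Swap runs in polynomial time. Combining Theorems 1–3 gives our main result.

**Corollary 1.** *For $W\ge8(k+b)$, both $\beta$ and $\beta^{\rm rand}$ are $\Theta(1+\min\{k/b,W/b^2\})$. Moreover, as $b\to\infty$, uniformly in $k$,*
$$\sup_W\beta(k,b,W)=(1+o(1))\Big(1+\frac kb\Big),\qquad \sup_W\beta^{\rm rand}(k,b,W)=(1+o(1))\Big(1+\frac k{2b}\Big).$$

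The upper bounds carry over to OCE. Suppose all points and centers have norm at most $R$. Theorem 2 of [5] states that the normalized loss of Static-Expert exceeds that of any of its $n$ experts by at most $2\ln n$. If Closest is one of those experts, that normalized loss therefore satisfies
$$L_T(\mathrm{alg})\le\frac{1+\kappa_1\min\{k/b,W/b^2\}}{4R^2}\,OPT_T+2\ln n .$$

## A Further discussion

As in [5], our bounds concern cumulative loss. They do not bound the $k$-means cost of a final clustering on the whole stream. We have not optimized the absolute constants or the exponent $1/8$. We do not determine the leading constant when $W/b^2$ is the smaller term, nor whether the constants of Theorem 3 can be attained in polynomial time.

## B Additional proofs

We begin with the lemmas behind the upper bounds. Fix a set $C_t$ of at most $k$ centers for each round, and write
$$\phi_t=\Phi_t(C_t),\qquad r_t=d(x_t,C_t),$$
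so that $r_t^2\le\phi_t$. Assign each index in $W_t$ to a closest center. For $c\in C_t$, let $A_c$ be its cluster, let $w_c=|A_c|$, and let
$$\sigma_c=d\big(c,(C_t\setminus\{c\})\cup\{x_t\}\big).$$
When two rounds are compared, these quantities refer to the round to which the center belongs.

**Definition 4.** Round $t$ is *$B$-rigid* if $\Phi_t((C_t\setminus\{c\})\cup\{x_t\})>B\phi_t$ for every $c\in C_t$.

**Lemma 1.** *Let $t$ be $B$-rigid, with $B\ge4$. Then $r_t>0$, and $w_c\sigma_c^2\ge B\phi_t/4>0$ for every $c\in C_t$. The cluster containing $t$ has at least $B/4$ elements. In particular, $W\ge B/4$.*

*Proof.* Reassign $A_c$ to the point that defines $\sigma_c$. By rigidity and Minkowski's inequality,
$$\sqrt{B\phi_t}<\sqrt{\phi_t}+\sqrt{w_c}\,\sigma_c .$$
Thus $\sigma_c>0$ and $w_c\sigma_c^2\ge B\phi_t/4$. For the center of $x_t$ we have $0<\sigma_c^2\le r_t^2\le\phi_t$, which gives the remaining claims. □

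The next two lemmas share the following setting. Let $\varepsilon,\eta\in(0,1/2]$, and put
$$H=\frac{\eta B}4,\qquad \tau=\frac{\varepsilon^3\eta}{16},\qquad \lambda=\frac1{(1-\varepsilon)^2}+\varepsilon,\qquad \xi=\frac9{\varepsilon^2H\tau}=\frac{576}{\varepsilon^5\eta^2B}.$$
Assume $\xi\le1/4$, which implies $H\ge32/\varepsilon^2$. Let $F$ be a set of $B$-rigid rounds and $J$ an interval of $W$ consecutive integers. Assume that
$$\eta\delta\le\phi_t\le\delta\qquad\text{for all }t\in F\cap J .$$
By Lemma 1, every center of such a round satisfies $w_c\sigma_c^2\ge H\delta$.

Call an index *new* if it is at least $\min J$, and *old* otherwise. No new index leaves the window during $J$. Let $f_c$ be the fraction of new indices in $A_c$, and define
$$g(f)=\min\{1,f/\tau\},\qquad \Psi_t=\sum_{c\in C_t}g(f_c)\in[0,k].$$
Thus $\Psi_t$ is a smoothed count of the clusters holding a noticeable share of new data. We first show that it can barely decrease.

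**Lemma 2.** *Let $s<t$ be in $F\cap J$. For $a\in C_s$, put*
$$U_a=\{c\in C_t:\|a-c\|<\varepsilon\sigma_a\}.$$
*For $c\in C_t$, let $f'_c$ be the fraction of new indices among the elements of $A_c$ smaller than $s$, with $f'_c=0$ if there are none. Then*
$$\sum_{c\in\bigcup_aU_a}g(f'_c)\ge\Psi_s-\xi. \tag{1}$$
*Consequently $\Psi_t\ge\Psi_s-\xi$. Also, if $U_a$ is empty, then at least half of $A_a$ lies outside $W_t$.*

*Proof.* The sets $U_a$ are disjoint, because $\varepsilon(\sigma_a+\sigma_{a'})\le\|a-a'\|$ for $a\ne a'$. For $i\in W_s\cap W_t$, let $a(i)$ and $c(i)$ be its centers at the two times. Then
$$\sum_{i\in W_s\cap W_t}\|a(i)-c(i)\|^2\le(\sqrt{\phi_s}+\sqrt{\phi_t})^2\le4\delta .$$

Call such an $i$ a *stray of $a$* if exactly one of the statements $a(i)=a$ and $c(i)\in U_a$ holds. If only the first holds, then $\|a(i)-c(i)\|\ge\varepsilon\sigma_a$ by the definition of $U_a$. If only the second holds, then $\|a(i)-c(i)\|\ge(1-\varepsilon)\sigma_a\ge\varepsilon\sigma_a$.

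Let $y_a$ count the strays of $a$. Each index is a stray of at most two centers, so $\sum_ay_a\varepsilon^2\sigma_a^2\le8\delta$. Hence
$$\sum_a\frac{y_a}{w_a}\le\frac8{\varepsilon^2H}\le\frac12. \tag{2}$$
If $U_a$ is empty, every element of $A_a\cap W_t$ is a stray, and the last claim follows.

Let $y'_a=y_a+1$ if $s\in A_a$, and $y'_a=y_a$ otherwise. The cluster containing $s$ has at least $B/4\ge H$ elements, so (2) gives $\sum_ay'_a/w_a\le9/(\varepsilon^2H)$.

Consider the indices $i<s$ in $W_t$ with $c(i)\in U_a$. At least $f_aw_a-y'_a$ of them are new, and at most $(1-f_a)w_a+y'_a$ are old. If the first quantity is positive, the fraction of new indices among them is at least $f_a-y'_a/w_a$. Some $c\in U_a$ then has $f'_c\ge f_a-y'_a/w_a$. Since $g$ is nondecreasing and $(1/\tau)$-Lipschitz,
$$\sum_{c\in U_a}g(f'_c)\ge g(f_a)-\frac{y'_a}{\tau w_a}.$$
This also holds when $f_aw_a\le y'_a$, since the right side is then nonpositive. Summing over $a$ proves (1).

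Finally, let $v_c$ count the elements of $A_c$ that are at least $s$. All of them are new, so
$$f_c=f'_c+\frac{v_c}{w_c}(1-f'_c)\ge f'_c. \tag{3}$$
Together with (1), this gives $\Psi_t\ge\Psi_s-\xi$. □

We now divide $F$ into *runs* by scanning it in increasing order. A round $t$ joins the current run if the sum of $r_u^2$ over that run, together with $r_t^2$, is at most $\lambda\phi_t$. Otherwise it begins a new run. Since $r_t^2\le\phi_t$, every run $G$ satisfies
$$\sum_{u\in G,\ u\le t}r_u^2\le\lambda\phi_t\qquad\text{for all }t\in G. \tag{4}$$

**Lemma 3.** *The number of runs that begin in $J$ is at most*
$$1+\min\left\{\frac k{1-2\xi},\ \frac{32W}{\eta B}\right\}.$$

*Proof.* Let $s<t$ in $J$ be the first rounds of two consecutive runs. It suffices to show that
$$\Psi_t\ge\Psi_s+1-2\xi\qquad\text{and}\qquad t-s\ge H/8 .$$

By construction, $\sum_{u\in F\cap[s,t]}r_u^2>\lambda\phi_t$, and all these indices lie in $W_t$. Let $Q$ consist of those $u\in F\cap[s,t]$ with $d(x_u,C_t)\le(1-\varepsilon)r_u$. Note that $t\notin Q$. The other indices contribute at most $\phi_t/(1-\varepsilon)^2$ to the sum, so
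$$\sum_{u\in Q}r_u^2>\varepsilon\phi_t\ge\varepsilon\eta\delta. \tag{5}$$

Take $u\in Q$, and let $c=c(u)$ be its center at time $t$. Every $a\in C_u$ satisfies
$$\|a-c\|\ge\|a-x_u\|-(1-\varepsilon)r_u\ge\varepsilon\|a-x_u\|\ge\varepsilon\max\{\sigma_a,r_u\}. \tag{6}$$
So when Lemma 2 is applied to the pair $(u,t)$, the center $c$ lies in none of the sets $U_a$.

Each $i\in A_c$ with $i\le u$ belongs to $W_u$. By (6), it satisfies $d(x_i,C_u)+d(x_i,C_t)\ge\varepsilon r_u$. Squaring and summing gives
$$|\{i\in A_{c(u)}:i\le u\}|\le\frac{4\delta}{\varepsilon^2r_u^2}. \tag{7}$$

*The potential increases.* We consider two cases.

Case 1: some $u\in Q$ has $f_{c(u)}\ge\tau$. Apply (1) and (3) to the pair $(u,t)$. The center $c(u)$ contributes a further $1$, so $\Psi_t\ge\Psi_u+1-\xi$. Either $u=s$ or Lemma 2 applies to $(s,u)$, so $\Psi_u\ge\Psi_s-\xi$.

Case 2: every $u\in Q$ has $f_{c(u)}<\tau$. Then at least half of $A_{c(u)}$ is old, and (7) gives $1/w_{c(u)}\ge\varepsilon^2r_u^2/(8\delta)$. Apply Lemma 2 to the pair $(s,t)$. For each of these centers $c$, equation (3) gives
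$$g(f_c)-g(f'_c)\ge\frac{v_c}{2\tau w_c},\qquad\text{where }v_c\ge|Q\cap A_c| .$$
Using (1) and (5), we obtain
$$\Psi_t\ge\Psi_s-\xi+\frac1{2\tau}\sum_{u\in Q}\frac{\varepsilon^2r_u^2}{8\delta}\ge\Psi_s-\xi+\frac{\varepsilon^3\eta}{16\tau}=\Psi_s+1-\xi .$$

*Time passes.* By (5), there is some $u\in Q$. Let $a$ and $c$ be its centers at times $u$ and $t$, and define $U_a$ for the pair $(u,t)$.

If $U_a$ is empty, then at least $w_a/2\ge H/2$ indices have left the window, by Lemmas 1 and 2. Hence $t-u\ge H/2$.

Otherwise, take $c'\in U_a$. By (6), $c'\ne c$. Since $\sigma_a\le r_u$,
$$\sigma_c\le\|c-c'\|\le(1-\varepsilon)r_u+r_u+\varepsilon r_u=2r_u .$$
Thus $w_c\ge H\delta/(4r_u^2)$. By (7), the number of elements of $A_c$ larger than $u$ is at least
$$\frac{\delta}{r_u^2}\left(\frac H4-\frac4{\varepsilon^2}\right)\ge\frac H8 .$$
In both cases $t-s\ge t-u\ge H/8$. □

**Lemma 4.** *Let $B\ge2^{19}$. Let $F$ be a set of $B$-rigid rounds within $W$ consecutive rounds, with $\phi_t\le\delta$ on $F$. Then*
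$$\sum_{t\in F}r_t^2\le612\,\delta\min\{k,W/B\}.$$

*Proof.* We may assume $F$ is nonempty, so $1\le4W/B$ by Lemma 1. Take $\varepsilon=\eta=1/2$, which gives $\lambda=9/2$ and $\xi=73728/B\le1/4$.

For each $i\ge0$, apply Lemma 3 to the rounds with $2^{-i-1}\delta<\phi_t\le2^{-i}\delta$. They form at most $1+\min\{2k,64W/B\}\le68\min\{k,W/B\}$ runs. By (4), each run contributes at most $\frac92\,2^{-i}\delta$. Sum over $i$. □

The last lemma is needed only when $b<2^{19}$.

**Lemma 5.** *Let $F$ lie within $W$ consecutive rounds. Suppose that for each $t\in F$, the set $C_t$ is optimal for $W_t$ and $\phi_t\le\delta$. Then $\sum_{t\in F}r_t^2\le\kappa_4k\delta$.*

*Proof.* Assume that $F$ is nonempty and $\delta>0$. Let $t_0,t_1$ be the first and last rounds of $F$. The set $V=W_{t_0}\cup W_{t_1}$ contains every $W_t$ with $t\in F$. Put $Z=C_{t_0}\cup C_{t_1}$, so $|Z|\le2k$. For $i\in V$, let $z_i$ be a closest point of $Z$ to $x_i$, and put $y_i=\|x_i-z_i\|$. Then $\sum_iy_i^2\le2\delta$.

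Let $h(n)$ be the mean of the $n$ largest $y_i$. Hardy's inequality [9] states that the squared prefix means of a nonnegative sequence sum to at most four times its sum of squares. Thus $\sum_nh(n)^2\le8\delta$.

For $t\in F$ and $\rho\ge0$, define
$$G_t(\rho)=\{u\in F:u\le t,\ \|z_u-z_t\|\le\rho\},\qquad n_t(\rho)=|G_t(\rho)| .$$
Let $D_t(\rho)$ be the smallest distance exceeding $2\rho$ from $z_t$ to a point of $Z$, or $\infty$ if there is none.

Fix $t$. For $u,i\in W_t$, put $P_{ui}=1/w_c$ if both lie in $A_c$, and $P_{ui}=0$ if they lie in different clusters. The matrix $P$ is doubly stochastic. By optimality, the center of $u$ is $\sum_iP_{ui}x_i$, and $\sum_{u,i}P_{ui}\|x_u-x_i\|^2=2\phi_t$. Minkowski's inequality then gives $\sum_{u,i}P_{ui}\|z_u-z_i\|^2\le18\delta$. Averaging over $G_t(\rho)\subseteq W_t$,
$$d(z_t,C_t)\le\frac1{n_t(\rho)}\sum_{u\in G_t(\rho)}\sum_iP_{ui}\big(y_i+\|z_i-z_t\|\big).$$

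The coefficients $\sum_{u\in G_t(\rho)}P_{ui}$ lie in $[0,1]$ and sum to $n_t(\rho)$. So the terms $y_i$ contribute at most $h(n_t(\rho))\le h(n_t(0))$. If $\|z_i-z_t\|>2\rho$ and $u\in G_t(\rho)$, then $\|z_i-z_t\|\le4\|z_i-z_u\|^2/D_t(\rho)$. Therefore
$$r_t\le y_t+h(n_t(0))+2\rho+\frac{72\delta}{n_t(\rho)D_t(\rho)}. \tag{8}$$

Summed over $t\in F$, the squares of the first two terms are at most $2\delta$ and $8\delta|Z|$. If $|Z|=1$, take $\rho=0$ and we are done. Otherwise let $\rho_t$ be the least integer power of two with $\rho_tn_t(\rho_t)D_t(\rho_t)\ge\delta$. At $\rho=\rho_t$, the last two terms of (8) total at most $74\rho_t$. It remains to bound $\sum_t\rho_t^2$.

Working downward from large $i$, choose nested sets $Z_{i+1}\subseteq Z_i\subseteq Z$, where $Z_i$ is maximal subject to having pairwise distances greater than $2^i$. Give round $t$ a label $(i,j,p)$ as follows:

- $\rho_t=2^{i+2}$, and we write $\rho=2^{i+1}$;
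- $2^j\rho<D_t(\rho)\le2^{j+1}\rho$, where $j\ge1$;
- $p\in Z_i$ is within $\rho/2$ of $z_t$.

The integer $j$ exists because $\rho\,n_t(\rho)D_t(\rho)<\delta$. All rounds with a given label lie in $G_t(\rho)$ for the last such round $t$. There are thus at most $\delta/(2^j\rho^2)$ of them, and they contribute at most $4\delta2^{-j}$ to $\sum_t\rho_t^2$.

If the label $(i,j,p)$ occurs, some other point $p'\in Z_i$ lies within $D_t(\rho)+\rho\le2^{i+j+3}$ of $p$. If $p\in Z_{i+j+4}$, then $p'\notin Z_{i+j+4}$, and distinct such $p$ have distinct $p'$. So at most $2(|Z_i|-|Z_{i+j+4}|)$ points occur with $(i,j)$. Summing over $i$ and then $j$,
$$\sum_t\rho_t^2\le\sum_{j\ge1}8(j+4)2^{-j}|Z|\delta=48|Z|\delta .\qquad\square$$

### B.1 Proof of Theorem 1

*Proof.* Choose integers $0\le q\le k-1$ and $m,N\ge1$, and reals $\gamma\in(0,1]$ and $\mu>1$. Put
$$L=N+m,\qquad K=bm(1+\gamma)^2,\qquad D=\sqrt K+4,$$
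and suppose that $W\ge(q+1)L+k-q$. The stream uses $k+1$ locations on the line:

- *sites* $0=z_0<z_1<\cdots<z_q$, whose gaps alternate between $1$ and $1+\gamma$;
- an *outlier* $y=-D$;
- $k-1-q$ *remote points* to the right of $z_q$, with consecutive gaps, starting from $z_q$, greater than $2\sqrt{\mu b}\,D+4$.

Write $z^L$ for $L$ copies of $z$. One period consists of the following two strings, each of length $W$:
$$z_0,\ z_1^L,\ z_2^L,\ \ldots,\ z_q^L,\ z_0^L,\ \text{tail};$$
$$y,\ z_0^L,\ z_1^L,\ \ldots,\ z_{q-1}^L,\ z_q^L,\ \text{tail}.$$
The tail lists the remote points once each and is padded with copies of $z_0$. Centers at the sites and remote points cost $D^2$ per period. Hence a loss of $\Lambda$ in every period gives the lower bound $\Lambda/D^2$ on the optimal factor.

*The outlier round.* When $y$ arrives, the window contains $y$ once, every remote point, and at least $N$ copies of each site. Thus $OPT_{W_t}\le D^2$. Put $\rho_0=D\sqrt{\mu b/N}$. Suppose that $\rho_0<1/2$, or that $q=0$ and $\rho_0\le D$.

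A solution of cost at most $\mu bD^2$ has a center within $\rho_0$ of each site and within $\sqrt{\mu b}\,D$ of each remote point. These $k$ neighborhoods are disjoint, so all centers lie in $[-\rho_0,\infty)$. Every scheme therefore loses at least $(D-\rho_0)^2$. By Markov's inequality, an expert that is $b$-approximate in expectation has expected loss at least $(1-1/\mu)(D-\rho_0)^2$.

*The return of a site.* Consider the $i$-th copy of $z_j$ in the second string, where $1\le j\le q$ and $1\le i\le m$. All copies of $z_j$ in the first string have expired. The window contains exactly $i$ copies of $z_j$, at least $N$ copies of every other site, the outlier, and every remote point. Placing centers at all locations but $z_j$ shows that
$$b\cdot OPT_{W_t}\le bi(1+\gamma)^2=\frac im K .$$

Suppose that $\rho_1=\sqrt{K/N}<\gamma/2$. A solution of cost at most $K$ has a center in $(-\infty,-4]$, one within $\rho_1$ of each site other than $z_j$, and one within $\sqrt K$ of each remote point. This accounts for all $k$ centers.

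The site nearest to $z_j$ is nearer than any other by at least $\gamma$. The center closest to $z_j$ must therefore be the one at that site. It lies on the same side of $z_j$ in every such solution, at distance at least $1-\rho_1$. Every scheme loses at least $(1-\rho_1)^2$. By Markov's inequality, a randomized expert has expected loss at least $(1-i/m)(1-\rho_1)^2$.

Summing over a period gives
$$\beta\ge\frac{(D-\rho_0)^2}{D^2}+\frac{qm(1-\rho_1)^2}{D^2},\qquad \beta^{\rm rand}\ge\Big(1-\frac1\mu\Big)\frac{(D-\rho_0)^2}{D^2}+\frac{q(m-1)(1-\rho_1)^2}{2D^2}. \tag{9}$$
Each summand is also a lower bound by itself, under only its own condition on $\rho_0$ or $\rho_1$.

For (b), take $q=k-1$. Any fixed choice of parameters fits in all sufficiently long windows. In (9), let $N\to\infty$, then $\mu,m\to\infty$, and then $\gamma\to0$. In this limit $m/D^2\to1/b$.

For (a), first take $q=0$, $m=\gamma=1$, $\mu=2$ and $N=\lceil8b\rceil$. This fits because $8b+2+k\le W$. We have $\rho_0\le D/2$, so both factors are at least $1/8$. This suffices when $W<150b$.

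If $W\ge150b$, take instead
$$\gamma=1,\qquad m=\mu=2,\qquad N=\lceil72b\rceil,\qquad q+1=\min\{k,\lfloor W/(150b)\rfloor\}.$$
Then $L\le75b$ and $k\le W/2$, so the construction fits. Also $\rho_1\le1/3$ and $D^2\le49b$. The second summands in (9) show that both factors are at least
$$\frac{q}{221\,b}\ge\frac1{221}\left(\min\left\{\frac kb,\frac W{300b^2}\right\}-1\right).$$
Averaging this with the bound $1/8$ proves (a). □

### B.2 Proof of Proposition 1

*Proof.* Suppose that $b\ge W-k+1$. A window of at most $k$ points can be covered exactly. For a larger window, take an optimal partition into $k$ nonempty parts. Let the part containing $x_t$ have size $n\le W-k+1$, mean $c$ and cost $\phi$. By Cauchy–Schwarz,
$$\|x_t-c\|^2\le(n-1)\big(\phi-\|x_t-c\|^2\big).$$
Moving its center to $x_t$ changes its cost to $\phi+n\|x_t-c\|^2\le n\phi\le b\phi$. So Closest has zero loss.

Suppose that $b<W-k+1$. We adapt the example of [5, Lemma 2]. Repeat a string consisting of $W-k$ copies of $0$, then $k-1$ sufficiently remote and separated positive points, and then the point $-1$. The offline cost is at most $1$ per period, and a full window has optimal cost at most $(W-k)/(W-k+1)$.

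A $b$-approximate solution spends $k-1$ centers on the remote points. Its remaining center $c$ serves the copies of $0$, so $c^2\le b/(W-k+1)<1$. Every scheme thus loses at least $\big(1-\sqrt{b/(W-k+1)}\big)^2>0$ per period. □

### B.3 Proof of Theorem 2

The remaining proofs share some notation. Let $O$ be optimal for $x_1,\ldots,x_T$, and put
$$e_i=d(x_i,O)^2,\qquad E_t=\Phi_t(O).$$
Divide the rounds into consecutive blocks $I_1,I_2,\ldots$ of length $W$, the last possibly shorter. Let $S_j$ be the sum of $e_i$ over $I_{j-2}\cup\cdots\cup I_{j+1}$, with nonexistent blocks empty. Then
$$\sum_jS_j\le4\,OPT_T,\qquad\text{and}\qquad E_s\le S_j\ \text{ whenever }t\in I_j\text{ and }|s-t|<W. \tag{10}$$

*Proof.* Let $C_t$ be optimal for $W_t$. If round $t$ is not $b$-rigid, some $b$-approximate solution contains $x_t$, so Closest loses nothing. If $E_t\le b\phi_t$, then $O$ is $b$-approximate on the window, so Closest loses at most $e_t$. These two kinds of rounds contribute at most $OPT_T$.

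The remaining rounds form the set
$$F=\{t:\ t\text{ is }b\text{-rigid and }b\phi_t<E_t\}. \tag{11}$$
On $F\cap I_j$, the loss is at most $r_t^2$, and $\phi_t\le S_j/b$. If $b\ge2^{19}$, Lemma 4 gives
$$\sum_{t\in F\cap I_j}r_t^2\le612\min\{k,W/b\}\,S_j/b .$$
If $b<2^{19}$, Lemma 5 and $r_t^2\le\phi_t$ bound this sum by $\min\{\kappa_4k,W\}\,S_j/b$, and $W\le2^{19}W/b$. In either case, sum over $j$ using (10).

On every round, the expected loss of Closest-Mix is at most the loss of Closest. □

### B.4 Proof of Theorem 3

*Proof.* Take $B=b$ and $\varepsilon=\eta=b^{-1/8}$. Then $\xi=576\,b^{-1/8}$. We may assume that $b\ge2^{19}$, $\varepsilon\le1/2$ and $\xi\le1/4$, since bounded $b$ is covered by Theorem 2 after enlarging $\kappa_2$. In particular, $\lambda=1+O(b^{-1/8})$.

Let $C_t$ be optimal for $W_t$, and let $F$ be as in (11). Let $F_0$ consist of the rounds $t\in F$ with $\phi_t<\eta S_j/b$, where $I_j$ is the block of $t$. Lemma 4 and (10) give
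$$\sum_{t\in F_0}r_t^2\le2448\,\eta\,\frac kb\,OPT_T. \tag{12}$$

Put $F_1=F\setminus F_0$. If $s,t\in F_1$, $|s-t|<W$ and $t\in I_j$, then
$$\phi_s<E_s/b\le S_j/b\le\phi_t/\eta .$$
So Lemma 3 applies to $F_1$ on every interval $J$ of length $W$ that meets it, with $\delta$ the largest $\phi_t$ on $F_1\cap J$.

Divide $F_1$ into runs. In each run $G$, choose a round $v(G)$ that maximizes $E_t$. Of the runs whose chosen rounds lie in a given $J$, all but possibly the first begin in $J$. Their number is therefore at most
$$M=2+\frac k{1-2\xi}.$$
An index $i$ lies in $W_v$ only if $v\in[i,i+W-1]$. Hence
$$\sum_GE_{v(G)}\le M\cdot OPT_T. \tag{13}$$

*Closest.* Applying (4) at the last round of $G$ gives $\sum_{t\in G}r_t^2\le\lambda E_{v(G)}/b$. Rounds outside $F$ cost at most $e_t$ each. By (12) and (13), the cumulative loss is at most
$$\left(1+\frac{2448\,\eta k}b+\frac{\lambda M}b\right)OPT_T .$$

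*Closest-Mix.* For $t\in F$, consider the distribution that picks $O$ with probability $p_t=(b-1)\phi_t/E_t<1$, and $C_t$ otherwise. Its expected cost is at most $\phi_t+p_tE_t=b\phi_t$. So Closest-Mix has expected loss at most $e_t+(1-p_t)r_t^2$.

Let $h_t$ be the sum on the left of (4). For $t\in G$, we have $p_t\ge(b-1)h_t/(\lambda E_{v(G)})$. The increments of $h_t$ along the run are $r_t^2$, so comparison with a decreasing integrand gives
$$\sum_{t\in G}(1-p_t)r_t^2\le\int_0^\infty\left(1-\frac{(b-1)h}{\lambda E_{v(G)}}\right)_+dh=\frac{\lambda E_{v(G)}}{2(b-1)} .$$
Each $e_t$ is charged at most once. By (12) and (13), the expected cumulative loss is at most
$$\left(1+\frac{2448\,\eta k}b+\frac{\lambda M}{2(b-1)}\right)OPT_T .$$

Since $\lambda M\le(1+O(b^{-1/8}))(k+2)$, both claims follow. □

### B.5 Proof of Theorem 4

*Proof.* Let $C_t$ be the output of the batch algorithm. Swap loses nothing unless $|C_t|=k$ and round $t$ is $B$-rigid, in which case it loses $r_t^2$. Those rounds with $r_t^2\le4e_t$ contribute at most $4\,OPT_T$.

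On any other such round, some $o\in O$ satisfies $\|o-x_t\|<r_t/2$. For every $a\in C_t$ we then have $\|a-o\|>\|a-x_t\|/2\ge\sigma_a/2$. The $k$ open balls with centers $a\in C_t$ and radii $\sigma_a/2$ are disjoint and miss $o$. One of them, centered at $a$ say, therefore contains no point of $O$.

Every $i\in A_a$ satisfies $\sigma_a/2\le\|x_i-a\|+\sqrt{e_i}$. By Lemma 1 and Minkowski's inequality,
$$\frac{\sqrt{B\phi_t}}4\le\frac{\sqrt{w_a}\,\sigma_a}2\le\sqrt{\phi_t}+\sqrt{E_t}.$$
Since $B\ge64$, this gives $\phi_t\le64E_t/B$. Apply Lemma 4 to these rounds in each block $I_j$, with $\delta=64S_j/B$, and sum using (10). □
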